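# Extrapolation Analysis of Message Passing Neural Networks from Small and Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large dense random graph, a message passing neural network (MPNN) is close to a continuous network on the underlying random graph model. We ask how accurately this limit is determined by graphs that are small or sparse. Running the network on graphs of degree $d$ can leave a bias of order $d^{-1/2}$, however many graphs are available. We show that one can do better, and we find the minimax rate. From $m$ dense graphs with $N$ nodes, where $m$ exceeds a fixed power of $N$, the limit risks of all MPNNs of given depth, width and Hölder smoothness $s>1$ can be estimated simultaneously with error of exact order $(N\min\{\log m,N\})^{-s/2}$. One graph of bounded average degree determines the limit output with error of exact order $(\log\log N/\log N)^s$. For Lipschitz networks ($s=1$) these rates hold up to a lower-order logarithmic factor. The proofs rest on a Jackson-type theorem: at every depth, an MPNN is within $n^{-s+o(1)}$ of a combination of densities of trees with at most $n$ vertices.

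## 1 Introduction

Message passing neural networks process a graph by repeatedly updating each node from the messages of its neighbors. With mean aggregation and edge weights $w_{ij}$, layer $t$ computes

$$
\mathbf f_i^{(t)}=\Psi^{(t)}\Big(\mathbf f_i^{(t-1)},\ \frac{\sum_j w_{ij}\,\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)})}{\sum_j w_{ij}}\Big).\tag{1}
$$

The functions $\Phi^{(t)},\Psi^{(t)}$ do not depend on the graph, so a network trained on small graphs can be used on large ones.

Maskey, Levie, Lee and Kutyniok [MLLK22] study classification when every class is generated by random graph models. They prove that the pooled output $\Theta^P_G(\mathbf f)$ converges to a continuous counterpart $\Theta^P_W(f)$ as the graph grows, and they argue that large graphs can compensate for a small training set. We ask the converse question.

*To what extent can many small graphs, or many nodes of small degree, replace large dense graphs?*

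Formally, we observe $m$ labelled graphs with $N$ nodes and degrees of order $d$. We want to estimate and minimize the *limit risk*

$$
R_\infty(\Theta)=\mathbb E\big[\mathcal L(\Theta^P_W(f),y)\big].
$$

The empirical risk can miss $R_\infty$ by order $d^{-1/2}$ for every $m$. For a function of a single mean, it is known that polynomial approximation reduces such a bias. An MPNN, however, nests $T$ rounds of averaging. Replacing each layer by a polynomial of degree $K$ produces statistics of about $K^T$ nodes. In the Lipschitz case this gives accuracy $N^{-1/T}$, which is no improvement once $T\ge2$. We show that the loss in the exponent can be avoided at every depth.

### 1.1 Validity of the Limit Risk

Under the assumptions of [MLLK22], their Theorem 3.1 shows that $R_\infty$ is the limit of the expected loss on growing test graphs. They motivate their model by the fact that homomorphism densities determine a graphon. Simple graphs with $N$ nodes reveal only the densities of patterns with at most $N$ vertices, and reveal them with noise. Our question is how much of an MPNN these densities determine.

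### 1.2 Related Work

Convergence to continuous networks is studied in [KBV20, MLLK22, CKTV24, MKL24]. It is applied to size generalization in [LMDV25] and to node-level learning from one graph in [KV26]. These works evaluate the network itself on the sampled graph.

Tree homomorphism counts characterize color refinement [Dvo10, DGR18], and the same holds for graphons [GR22]. Böker et al. [BLH+23] deduce that close tree densities force close MPNN outputs. Their argument uses compactness and gives no rate.

Several of our ideas come from earlier work. Estimation by polynomial approximation, with lower bounds by moment matching, appears in [LNS99], and its localized form in [HJW18]. For binomial mixtures, the rates $1/N$ and $(N\log m)^{-1/2}$ are due to [TKV17, VKVK19]. The rate $\log\log N/\log N$ appears for Poisson mixtures in [MKV+24]. Our lower bounds adapt these one-level arguments to graphs. Taylor estimators with sample splitting are used in [KL23], and tree counts in sparse graphs in [BCL11].

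The decomposition into accuracy levels is that of multilevel Monte Carlo [Gil15]. Sun, Wang and Blanchet [SWB26] use it to estimate repeatedly nested expectations with $\tilde O(1/\varepsilon)$ quantum queries. Together with the polynomial method [BBC+01], their result suggests the exponent in Theorem 3.1 for $s=1$. Our construction is direct, and it also controls the variance, which determines the dependence on $m$ and $d$.

### 1.3 Main Contributions

For $1\le d\le N$ and $k\ge1$, define the *resolution*

$$
K(k)=\begin{cases}\sqrt{dk},&k\le d,\\[2pt] \min\Big\{N,\ \dfrac{k}{\log(ek/d)}\Big\},&k>d.\end{cases}
$$

**Theorem 1.1 (Informal version of Theorems 3.2–3.4).** *For MPNNs of fixed depth, fixed width and smoothness $s\ge1$, the minimax error is of order $K(\log(mN))^{-s}$, up to a logarithmic factor when $s=1$. This holds for estimating the continuous output from one sufficiently sparse graph. It also holds for estimating and minimizing $R_\infty$ from $m$ graphs, once $m$ exceeds a fixed power of $N$.*

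For Lipschitz networks, $m$ dense graphs with $N$ nodes thus give nearly the accuracy that the empirical risk attains, in the worst case, only with $N\min\{\log m,N\}$ nodes. No number of graphs raises this effective size beyond order $N^2$.

## 2 Preliminaries

Euclidean spaces carry the maximum norm $\|\cdot\|$, and $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$.

### 2.1 Message Passing Graph Neural Networks

Fix $s\ge1$ and put $r=\lceil s\rceil$. A map $g$ is *$s$-regular with constants $L,B$* if it is $L$-Lipschitz and $\|g(0)\|\le B$. When $s>1$, we also require that its partial derivatives of orders $1,\dots,r-1$ are bounded by $L$, and that those of order $r-1$ are $(s-r+1)$-Hölder with constant $L$.

Fix $L,B\ge1$. Let $\mathcal M_s$ be the class of networks $\Theta=(\Phi^{(t)},\Psi^{(t)})_{t=1}^T$ whose functions are $s$-regular with these constants, and whose feature and message dimensions are at most $h$. Thus $\mathcal M_1$ is the class $\mathrm{Lip}_{L,B}$ of [MLLK22] at width $h$. The pooled output $\Theta^P_G(\mathbf f)$ is the average of $\mathbf f_i^{(T)}$ over the nodes.

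### 2.2 Random Graph Models

Fix $\mathrm d_{\min}\in(0,\frac12]$. A *random graph model* (RGM) consists of a probability space $(\chi,\mu)$, a symmetric measurable kernel $W:\chi^2\to[0,1]$, and a measurable signal $f$, with

$$
\|f(x)\|\le1,\qquad \mathrm d_W(x):=\int W(x,y)\,d\mu(y)\ge \mathrm d_{\min}\qquad(x\in\chi).
$$

We assume neither continuity of $W$ nor finite dimension of $\chi$.

Let $N\ge3$, $1\le d\le N$ and $\rho=d/N$. To sample a graph, draw $X_1,\dots,X_N$ independently from $\mu$ and set $\mathbf f_i=f(X_i)$. We consider two edge models.

- In the *weighted model* of [MLLK22], $d=N$ and $w_{ij}=W(X_i,X_j)$.
- In the *simple model*, each pair $i<j$ is joined independently with probability $\rho W(X_i,X_j)$. We set $w_{ij}=1/\rho$ on edges and $w_{ij}=0$ elsewhere.

The weights, the features and $\rho$ are known. The points $X_i$ are not.

### 2.3 Continuous Message Passing Neural Networks

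Put $f^{(0)}=f$ and

$$
f^{(t)}(x)=\Psi^{(t)}\Big(f^{(t-1)}(x),\int\frac{W(x,y)}{\mathrm d_W(x)}\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)d\mu(y)\Big).
$$

The pooled output is $\Theta^P_W(f)=\int f^{(T)}d\mu$.

### 2.4 Data Distribution for Graph Classification Tasks

A data distribution consists of $\Gamma$ template RGMs with labels $y_j$ and probabilities $\gamma_j$. Each of the $m$ training graphs is sampled from an independently chosen template and carries its label. The losses $\mathcal L(\cdot,y)$ are $s$-regular, uniformly in $y$, and

$$
R_\infty(\Theta)=\sum_{j=1}^\Gamma\gamma_j\,\mathcal L\big(\Theta^P_{W^j}(f^j),y_j\big).
$$

Constants $c,C>0$ depend only on $T,h,s,L,B,\mathrm d_{\min}$ and the loss. In particular, they do not depend on $\Gamma$. Let $\theta=1$ if $s=1$ and $\theta=0$ if $s>1$, and write

$$
\varepsilon(k)=K(k)^{-s}\,\log^{\theta T}\!\big(e\min\{k,N\}\big).
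$$

Since $K(k)$ is nondecreasing and $K(k)/k$ is nonincreasing, changing $k$ by a constant factor changes $K(k)$ and $\varepsilon(k)$ by at most a constant factor.

## 3 Approximation, Convergence and Generalization of MPNNs

In Subsections 3.1 and 3.2 the output is scalar. Vector outputs can be treated coordinatewise.

### 3.1 Approximation

For a simple graph $F$ and a bounded measurable function $\varphi$ of the features at its vertices, define the density

$$
t(F,\varphi)=\int\varphi\big((f(x_v))_{v\in V(F)}\big)\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v\in V(F)}d\mu(x_v).\tag{2}
$$

**Theorem 3.1.** *For every $\Theta\in\mathcal M_s$ and $n\ge1$ there are finitely many trees $F_i$ with at most $n$ vertices, and functions $\varphi_i$ with $\sum_i\|\varphi_i\|_\infty\le e^n$, such that on every RGM*

$$
\Big|\Theta^P_W(f)-\sum_i t(F_i,\varphi_i)\Big|\le Cn^{-s}\log^{\theta(T-1)}(en).
$$

*Conversely, for every $n$ there is a $\Theta\in\mathcal M_s$ for which every combination of densities of simple graphs with at most $n$ vertices has error at least $cn^{-s}$ on some RGM.*

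The upper bound is proved in Appendix B. All lower bounds are proved in Appendix D.

**Discussion and comparison.** A finite graph with the uniform measure is an RGM if it meets the degree condition. For sum aggregation normalized by the number of nodes, the upper bound holds without that condition. Hence two graphs of arbitrary sizes whose tree densities agree up to $n$ vertices have outputs within $n^{-s+o(1)}$. At bounded width, this gives the implication of [BLH+23] with its optimal exponent.

### 3.2 Convergence

**Theorem 3.2.** *In the simple model with $1\le d\le N^{1/(16sT)}$,*

$$
cK(\log N)^{-s}\ \le\ \sup_{\Theta\in\mathcal M_s}\ \inf_U\ \sup_{\mathrm{RGM}}\ \mathbb E\big|U(G,\mathbf f)-\Theta_W^P(f)\big|\ \le\ C\varepsilon(\log N),
$$

*where $U$ ranges over all statistics of one sampled graph.*

The upper bound is proved in Appendix C.2. In particular, the continuous output can be recovered at bounded average degree, where the MPNN itself need not converge to it.

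### 3.3 Generalization

**Theorem 3.3.** *In both models, for $m\ge3$, there is a corrected risk $\widehat R$, computed from the training set, such that for every data distribution*

$$
\mathbb E\sup_{\Theta\in\mathcal M_s}\big|\widehat R(\Theta)-R_\infty(\Theta)\big|\le C\big(\varepsilon(\log m)+m^{-1/(8h)}\big).
$$

*A minimizer of $\widehat R$ over any nonempty subclass of $\mathcal M_s$ has expected excess limit risk, relative to that subclass, at most twice this bound.*

The proof is given in Appendix C.3.

**Theorem 3.4.** *Let $\mathcal L(z,y)=\log(1+e^{-yz_1})$ with $y=\pm1$. For all $m,N,d$ there are two data distributions and a network $\Theta\in\mathcal M_s$ with the following properties.*

1. *Every estimator of $R_\infty(\Theta)$ has expected error at least $cK(\log(mN))^{-s}$ under one of the distributions.*
2. *Every learning rule with values in $\mathcal M_s$ has expected excess limit risk at least $cK(\log(mN))^{-s}$ under one of them.*

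*One can take $\Gamma=2$ in the simple model and $\Gamma\le4N+1$ in the weighted model.*

For $m\ge N^{8hs}$ we have $m^{-1/(8h)}\le N^{-s}\le K(\log m)^{-s}$. The two theorems then match up to constants if $s>1$, and up to the factor $\log^T(e\min\{\log m,N\})$ if $s=1$.

The bound on the width cannot be dropped.

**Proposition 3.5.** *Let $s=1$ and allow arbitrary width. In the weighted model with features in $[0,1]^D$ and the loss of Theorem 3.4, every corrected risk has worst-case expected uniform error at least $c_DN^{-1/D}$, for every $m$.*

**Comparison to evaluating the network.** In Table 1, the optimal error for $s>1$ is the $s$-th power of the last column, up to constants.

| Data | Bias of a Lipschitz MPNN (Section 4) | Order of $1/K$ |
|---|---|---|
| $d=N$, $m=N^a$, fixed $a\ge8hs$ | $N^{-1/2}$ | $(N\log N)^{-1/2}$ |
| $d=N$, $m\ge e^N$ | $N^{-1/2}$ | $N^{-1}$ |
| one graph, $\log N\le d\le N^{1/(16sT)}$ | $d^{-1/2}$ | $(d\log N)^{-1/2}$ |
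| one graph, bounded $d$ | constant | $\log\log N/\log N$ |

*Table 1: Direct evaluation and optimal extrapolation.*

## 4 An Example

Let $W\equiv1$, let the features be uniform signs, and take one layer with $\Phi(u,v)=v$ and $\Psi(u,z)=|z|$. Then $\Theta^P_W(f)=0$. By Khintchine's inequality, a node with $j\ge1$ neighbors has expected output at least $(3j)^{-1/2}$. With probability at least $1/5$ we have $1\le j\le4d$. Hence $\mathbb E\,\Theta^P_G(\mathbf f)\ge cd^{-1/2}$.

With label $-1$ and the logistic loss, the expected empirical risk therefore exceeds $R_\infty$ by $cd^{-1/2}$, for every $m$. No sharper analysis of the uncorrected risk could give Theorem 3.3 for $\mathcal M_1$.

## 5 Conclusion

Small and sparse graphs determine a continuous MPNN more accurately than running the network on them suggests. Apart from constants and the logarithmic factor at $s=1$, the optimal accuracy is the same at every depth.

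Three limitations remain. We do not know whether the logarithmic factor is necessary. Our lower bound for exactly observed weights uses a growing number of templates, so it does not rule out faster rates for a fixed number of Lipschitz kernels. Finally, the constants grow quickly with depth and width, and we make no claim of computational efficiency.

# Appendix

The standard results (E1)–(E6) used below are stated in Appendix E.

## A Definitions and Notation

A *quantity* is a vector-valued function of the RGM and of zero, one or two points of $\chi$, called *roots*. All our quantities are bounded by $C$, and all estimates are uniform in the RGM and the roots. We use three operations:

- *concatenation* of quantities;
- *composition* $a\mapsto g(a)$, with $g$ bounded and $s$-regular;
- *integration*, meaning $a\mapsto\int W(x,y)a(x,y)\,d\mu(y)$ or $a\mapsto\int a(y)\,d\mu(y)$.

**Lemma A.1.** *For $\Theta\in\mathcal M_s$ there are maps $G_t,H_t$, bounded by $C$ and $s$-regular with constants $C$, such that $f^{(t)}=G_t(z^{(t)})$ on every RGM. Here $z^{(0)}=f$ and*

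$$
z^{(t)}(x)=\Big(z^{(t-1)}(x),\ \int W(x,y)H_t\big(z^{(t-1)}(x),z^{(t-1)}(y)\big)d\mu(y)\Big).
$$

*Proof.* Let $\iota$ be smooth with $\iota(\delta)=1/\delta$ on $[\mathrm d_{\min},1]$. Set $G_0(z)=z$ and

$$
H_t(z,z')=\big(1,\Phi^{(t)}(G_{t-1}(z),G_{t-1}(z'))\big),\qquad G_t(z,\delta,S)=\Psi^{(t)}\big(G_{t-1}(z),\iota(\delta)S\big).
$$

By induction, $f^{(t)}=G_t(z^{(t)})$, and all $z^{(t)}(x)$ lie in a cube of radius $C$. Multiply each map by a fixed smooth compactly supported function equal to one on the corresponding cube. The chain and product rules give the regularity, because $s\ge1$. ∎

We cut off the loss in the same way. For normalized sum aggregation, take $\iota\equiv1$.

## B Approximation Analysis

### B.1 Preparation

Let $g:\mathbb R^p\to\mathbb R$ be bounded and $s$-regular. Choose a real Schwartz function $\phi$ whose Fourier transform is supported in $[-1/p,1/p]^p$ and equals one near zero. For $\sigma\ge1$ put $g_\sigma=g*\sigma^p\phi(\sigma\,\cdot)$. Then

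$$
\|g_\sigma-g\|_\infty\le C\sigma^{-s},\qquad \|D^jg_\sigma\|\le C\sigma^{j-1}\ \ (j\ge1),\qquad \|D^jg_\sigma\|\le C\sigma^{j-s}\ \ (j\ge r).\tag{3}
$$

Here derivatives are measured as multilinear forms, uniformly on $\mathbb R^p$, and $C$ does not depend on $j$.

Indeed, the first bound follows from Taylor's formula, since $\int\phi=1$ and all higher moments of $\phi$ vanish. The Lipschitz property gives the second bound for $j=1$. For the third bound with $j=r$, put one derivative on $\phi$, and use $\int D\phi=0$ and the Hölder condition. By (E1), each further derivative costs at most a factor $\sigma$.

The next lemma expands $g$ to high order in large increments and to low order in small ones. In the applications, the small increments are the ones that need many nodes.

Fix $A\ge1$, $\kappa\ge0$, $\Delta\in(0,1]$ and an integer $\Lambda\ge1$. Define

$$
\tau_\ell=A2^\ell(\ell+1)^\kappa,\qquad \sigma=2^\Lambda/\Delta,\qquad \lambda_\ell=A2^{\Lambda-\ell s},\qquad J_\ell=r+\lceil6\lambda_\ell\rceil,
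$$

and

$$
Q(\xi;v_0,\dots,v_\Lambda)=\sum_{j_0<J_0,\dots,j_\Lambda<J_\Lambda}\frac{D^{j_0+\dots+j_\Lambda}g_\sigma(\xi)[v_0^{j_0},\dots,v_\Lambda^{j_\Lambda}]}{j_0!\cdots j_\Lambda!},\tag{4}
$$

where $v^j$ stands for $j$ arguments equal to $v$.

**Lemma B.1.** *The following hold, with constants that may also depend on $A$ and $\kappa$, but not on $\Delta$ or $\Lambda$.*

1. *If $\|v_\ell\|\le A\Delta2^{-\ell s}$ for $1\le\ell\le\Lambda$, then*

$$
\Big|Q(\xi;v_0,\dots,v_\Lambda)-g\Big(\xi+\sum_{\ell=0}^\Lambda v_\ell\Big)\Big|\le C\sigma^{-s}\Big(1+\frac{(\sigma\|v_0\|)^{J_0}}{J_0!}\Big).
$$

2. *$\sum_{\ell=0}^\Lambda J_\ell\tau_\ell\le C2^\Lambda(\Lambda+1)^{\kappa+\theta}$. The terms with $\ell\le1$ contribute at most $C2^\Lambda$.*
3. *$\sum_{j<J_\ell}(2p\,2^\Lambda e^{\tau_\ell})^j/j!\le\exp(CJ_\ell\tau_\ell)$ for $0\le\ell\le\Lambda$.*

*Proof.* (1) Let $E_v$ be translation by $v$, and let

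$$
R_\ell=\int_0^1\frac{(1-t)^{J_\ell-1}}{(J_\ell-1)!}(v_\ell\cdot\nabla)^{J_\ell}E_{tv_\ell}\,dt
$$

be the Taylor remainder operator. These operators commute, and $Q$ is the value at $\xi$ of $\prod_\ell(E_{v_\ell}-R_\ell)g_\sigma$. Expand this product. The term with no remainder is $g_\sigma(\xi+\sum v_\ell)$. Since $J_\ell\ge r$, (3) bounds the term with remainders in a nonempty set $S$ by

$$
C\sigma^{-s}\prod_{\ell\in S}\delta_\ell,\qquad \delta_\ell=\frac{(\sigma\|v_\ell\|)^{J_\ell}}{J_\ell!}.
$$

The total error is therefore at most $C\sigma^{-s}\prod_{\ell\ge0}(1+\delta_\ell)$.

For $\ell\ge1$ we have $\sigma\|v_\ell\|\le\lambda_\ell$. For all $\ell\ge0$,

$$
\lambda_\ell^{J_\ell}/J_\ell!\le\min\{\lambda_\ell,1/\lambda_\ell\}.\tag{5}
$$

This is clear if $\lambda_\ell\le1$. Otherwise the left side is at most $(e\lambda_\ell/J_\ell)^{J_\ell}\le2^{-J_\ell}\le1/\lambda_\ell$. Consecutive $\lambda_\ell$ differ by a factor of at least two, so $\sum_{\ell\ge1}\delta_\ell\le4$. This proves (1).

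(2) Sum the inequality $J_\ell\tau_\ell\le C(2^\ell+2^\Lambda2^{-\ell(s-1)})(\ell+1)^\kappa$.

(3) Since $2^\Lambda\le2^{\ell s}J_\ell$, the sum is at most $(2p\,2^{\ell s}e^{\tau_\ell})^{J_\ell}e^{J_\ell}$. Now use $\tau_\ell\ge2^\ell$. ∎

### B.2 Proof of the Upper Bound in Theorem 3.1

A *forest polynomial* is a finite sum of expressions (2) in which $F$ is a forest, distinct roots lie in distinct components, and the root variables are not integrated. Its *size* is the largest number of non-root vertices in a term. Its *weight* is the sum of the norms $\|\varphi\|_\infty$. For vectors, take the maximum over coordinates.

Multiplying two polynomials glues their forests at the roots. Sizes are subadditive and weights are submultiplicative under this product. Integration turns $y$ into a non-root vertex, adding the edge $xy$ if $x$ is present. It raises the size by one and preserves the weight.

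Call a quantity $a$ *$\kappa$-approximable* if there are a constant $A$ and forest polynomials $P_\ell$, $\ell\ge1$, with

$$
\text{size}(P_\ell)\le\tau_\ell,\qquad \text{weight}(P_\ell)\le e^{\tau_\ell},\qquad \|P_\ell-a\|\le A2^{-\ell s}.
$$

Call it *exact* if this holds with $\kappa=0$ and $P_\ell=a$. Concatenation and integration preserve both properties.

**Lemma B.2.** *If $a$ is $\kappa$-approximable, then $g(a)$ is $(\kappa+\theta)$-approximable. If $a$ is exact, then $g(a)$ is $0$-approximable.*

*Proof.* Work coordinatewise in $g$. Put $P_0=0$, and take $\Delta=1$, $\xi=v_0=0$ and $v_\ell=P_\ell-P_{\ell-1}$. After enlarging $A$, we have $\|v_\ell\|\le A2^{-\ell s}$.

The expression (4) is a forest polynomial. By Lemma B.1(1) and the Lipschitz property, it is within $C2^{-\Lambda s}$ of $g(a)$. Its size is at most $\sum J_\ell\tau_\ell$. Expanding the derivatives in coordinates, (3) and Lemma B.1(3) bound its weight by

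$$
C\prod_{\ell=1}^\Lambda\sum_{j<J_\ell}\frac{(2p\,2^\Lambda e^{\tau_\ell})^j}{j!}\le\exp\Big(C\sum_\ell J_\ell\tau_\ell\Big).
$$

By Lemma B.1(2), it serves as the approximant of $g(a)$ at level $\Lambda$. If $a$ is exact, then $v_\ell=0$ for $\ell\ge2$, and only the levels $\ell\le1$ contribute. ∎

The quantities $f(x)$ and $H_1(f(x),f(y))$ are exact, and hence so is $z^{(1)}$. Reaching $f^{(T)}$ takes $T$ further compositions, namely $H_2,\dots,H_T,G_T$, and the first of them acts on an exact quantity. Thus $f^{(T)}$ and $\Theta^P_W(f)$ are $\theta(T-1)$-approximable, and $\mathcal L(\Theta^P_W(f),y)$ is $\theta T$-approximable.

Before pooling, every component contains a root, and each layer raises the height by at most one. So the approximants of $f^{(T)}$ consist of rooted trees of height at most $T$, and those of $\Theta^P_W(f)$ consist of trees.

Finally, choose the largest $\ell\ge1$ with $\tau_\ell\le n$. It satisfies

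$$
2^\ell\ge cn/\log^\kappa(en),\tag{6}
$$

which gives the claim. If there is no such $\ell$, then $n\le C$ and the zero polynomial suffices. ∎

## C Convergence and Generalization Analysis

### C.1 Preparation

An *estimator* is a function of the features and weights on zero, one or two root nodes and on a set of further nodes. It uses no loops and no edge between roots, and it does not depend on the RGM. Expectations are conditional on the latent positions of the roots. Copies that use disjoint sets of further nodes are then independent.

Fix an integer $b$ with $\rho b\ge1$, and put $\Delta=(\rho b)^{-1/2}$. An estimator has *cost* $\tau$ if it uses at most $\tau b$ further nodes. Call $a$ *$\kappa$-estimable* if there are a constant $A$, independent of $b$ and $\rho$, and estimators $Y_\ell$ of cost $\tau_\ell$, $\ell\ge0$, with

$$
\|Y_0-a\|_{L^q}\le A\Delta q\qquad(q\ge1),\tag{7}
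$$

$$
\|\mathbb EY_\ell-a\|\le A(\Delta2^{-\ell})^s,\qquad\|Y_\ell-a\|_{L^2}\le\Delta e^{\tau_\ell}\qquad(\ell\ge1).\tag{8}
$$

In this appendix, *exact* means that $\kappa=0$ and all $Y_\ell$ are unbiased. Concatenation preserves both properties.

**Lemma C.1.** *If $\|Y_0\|\le C$, then integration preserves $\kappa$-estimability and exactness.*

*Proof.* Let $a'(x)=\int W(x,y)a(x,y)\,d\mu(y)$, and let the root $u$ have position $x$. Take a block $I$ of $b$ new nodes and set

$$
Y'_\ell=\frac1b\sum_{v\in I}w_{uv}Y_\ell(u,v),
$$

where all summands share one set of further nodes, disjoint from $I$. The cost increases by one. Since $Y_\ell(u,v)$ does not use $w_{uv}$, the mean of $Y'_\ell$ is the integral of $\mathbb EY_\ell$ against $W$. This preserves the bias bound and unbiasedness.

With $W_v=W(x,X_v)$, write

$$
\begin{aligned}
Y'_\ell-a'={}&\frac1b\sum_v(w_{uv}-W_v)Y_\ell(u,v)+\frac1b\sum_vW_v\big(Y_\ell(u,v)-a(x,X_v)\big)\\
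&+\frac1b\sum_v\big(W_va(x,X_v)-a'\big).
\end{aligned}
$$

The third term has $L^q$ norm at most $C\Delta q$, by (E2). The second inherits the norm bounds in (7) and (8), by Minkowski's inequality.

For the first term, condition on everything except $(w_{uv})_{v\in I}$. The $Y_\ell(u,v)$ are then fixed. The variables $w_{uv}-W_v$ are independent and centered, with absolute value and variance at most $1/\rho$. Hence the $L^2$ norm of the first term is at most $C\Delta(1+\Delta e^{\tau_\ell})$. For $\ell=0$, boundedness and (E2) give the $L^q$ bound $C(\Delta\sqrt q+\Delta^2q)$.

Enlarging $A$ finishes this case. Pooling is the same with $w=W=1$. ∎

**Lemma C.2.** *If $a$ is $\kappa$-estimable, then $g(a)$ is $(\kappa+\theta)$-estimable. If $a$ is exact, then $g(a)$ is $0$-estimable. In both cases the estimator at level zero is bounded by $C$.*

*Proof.* At level zero use $g(Y_0)$. We now construct level $\Lambda\ge1$. Let $A_0$ be the constant for $a$. We apply Lemma B.1 with a sufficiently large $A$, depending only on $A_0$ and $s$.

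*The center.* Let $\xi$ be the average of $J_0$ independent copies of $Y_0$. By (7), $\mathbb E\exp(\|Y_0-a\|/(2eA_0\Delta))\le2$. Independence and the triangle inequality give

$$
\mathbb E\exp\big(J_0\|\xi-a\|/(2eA_0\Delta)\big)\le2^{J_0}.
$$

Using $t^{2J_0}\le(2J_0)!\,e^t$, we obtain, whatever the value of $J_0$,

$$
\|\xi-a\|_{L^{2J_0}}\le6eA_0\Delta.\tag{9}
$$

*The estimator.* Put $a_\ell=\mathbb EY_\ell$, $v_0=a_0-\xi$, and $v_\ell=a_\ell-a_{\ell-1}$ for $\ell\ge1$. For $1\le i<J_0$, let $V_{0,i}$ be a new copy of $Y_0$ minus $\xi$. For $\ell\ge1$ and $1\le i<J_\ell$, let $V_{\ell,i}$ be a new copy of $Y_\ell$ minus a new copy of $Y_{\ell-1}$. All copies use disjoint further nodes.

Define $Y'$ by (4), with the arguments $v_\ell^{j_\ell}$ replaced by $V_{\ell,1},\dots,V_{\ell,j_\ell}$. Its cost is at most $2\sum J_\ell\tau_\ell$.

*Bias.* Multilinearity gives $\mathbb E[Y'\mid\xi]=Q(\xi;v_0,\dots,v_\Lambda)$. For large $A$, (7)–(9) give

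$$
\|v_0\|_{L^{J_0}}\le A\Delta,\qquad \|v_\ell\|\le A\Delta2^{-\ell s}\quad(\ell\ge1).
$$

Since $\xi+\sum v_\ell=a_\Lambda$, Lemma B.1(1) and (5) yield

$$
|\mathbb EY'-g(a_\Lambda)|\le C\sigma^{-s}\big(1+\lambda_0^{J_0}/J_0!\big)\le C\sigma^{-s}.
$$

Also $|g(a_\Lambda)-g(a)|\le C\sigma^{-s}$, and $\sigma^{-1}=\Delta2^{-\Lambda}$.

*Second moment.* For large $A$, all $\ell\ge0$ and all $j<J_\ell$,

$$
\Big\|\prod_{i\le j}\|V_{\ell,i}\|\Big\|_{L^2}\le(2\Delta e^{\tau_\ell})^j.
$$

For $\ell\ge1$ this follows from independence. For $\ell=0$, condition on $\xi$. The factors are then independent, with $L^2$ norm at most $2A_0\Delta+\|\xi-a\|$, and (9) applies because $2j\le2J_0$.

Different levels are independent, and $\sigma\Delta=2^\Lambda$. Thus (3) and Lemma B.1(3) give

$$
\|Y'-g_\sigma(\xi)\|_{L^2}\le\frac C\sigma\prod_{\ell=0}^\Lambda\sum_{j<J_\ell}\frac{(2\cdot2^\Lambda e^{\tau_\ell})^j}{j!}\le\Delta\exp\Big(C\sum_\ell J_\ell\tau_\ell\Big).
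$$

Moreover, $\|g_\sigma(\xi)-g(a)\|_{L^2}\le C\Delta$. Lemma B.1(2) now proves the first claim. If $a$ is exact, omit every term with $j_\ell>0$ for some $\ell\ge1$. This leaves the mean unchanged and removes those levels from the bounds. ∎

Functions of the root features are exact at cost zero. The count in Appendix B.2 therefore shows that $f^{(T)}$ and $\mathcal L(\Theta^P_W(f),y)$ are $\theta T$-estimable.

**Proposition C.3.** *Let $a$ be $f^{(T)}$ or $\mathcal L(\Theta^P_W(f),y)$. For every $k\ge1$ there is an estimator $U$, using at most $N/2$ further nodes, with*

$$
\|\mathbb EU-a\|\le C\varepsilon(k),\qquad\|U\|_{L^2}\le Ce^k.
$$

*For $a=f^{(T)}$ it depends only on the ball of radius $T$ around the root, including node indices and features.*

*Proof.* We may assume that $k$ exceeds a large constant.

*Case $k\le d$.* Take $b=\lceil N/k\rceil\le2N/k$. Then $\rho b\ge1$ and $\Delta\le\sqrt{k/d}$. Let $U=Y_\ell$ for the largest $\ell$ with $\tau_\ell\le k/4$. It uses at most $N/2$ nodes, and (6) and (8) give both bounds. In its construction, only integration enlarges the radius of dependence, and each layer enlarges it by one.

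*Case $k>d$.* Write $K=K(k)$ and $n=\lfloor K/4\rfloor$. If $K<4$, take $U=0$. Otherwise, Appendix B.2 gives a forest polynomial of size at most $n$ and weight at most $e^n$ that is within $C\varepsilon(k)$ of $a$.

Take $n$ disjoint blocks of $b=\lfloor N/(2n)\rfloor\ge N/K$ nodes. For each term $t(F,\varphi)$, assign distinct blocks to the non-root vertices, and average $\varphi\prod_{uv\in E(F)}w_{uv}$ over all choices of one node from each assigned block. This average is unbiased.

To bound its second moment, make two independent uniform choices, and let $S$ be the set of non-root vertices at which they agree. Every edge of $F$ can be assigned to a distinct non-root endpoint, so the two choices share at most $|S|$ edges. Given the latent positions, $\mathbb Ew_{uv}\le1$ and $\mathbb Ew_{uv}^2\le1/\rho$. The second moment is therefore at most

$$
\|\varphi\|_\infty^2\,\mathbb E\rho^{-|S|}\le\|\varphi\|_\infty^2\Big(1+\frac1{\rho b}\Big)^n\le\|\varphi\|_\infty^2(ek/d)^n.
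$$

Let $U$ be the sum of these averages. Since $n\log(ek/d)\le k/4$, we get $\|U\|_{L^2}\le Ce^n(ek/d)^{n/2}\le Ce^k$. Locality follows from the bound on the height of the trees. ∎

### C.2 Proof of the Upper Bound in Theorem 3.2

Use $\lceil N/2\rceil$ nodes as roots and the others as shared further nodes. At each root, compute the estimator of $f^{(T)}$ from Proposition C.3 with $k=\max\{1,\frac1{32}\log N\}$, and clip it to $[-M,M]$ with $M=N^{1/8}$. Let $\bar U$ be the average over the roots.

Clipping changes the mean by at most $\mathbb EU^2/M\le CN^{-1/16}$. Hence

$$
|\mathbb E\bar U-\Theta^P_W(f)|\le C\varepsilon(\log N)+CN^{-1/16}.
$$

Generate the edges from independent uniform variables, and group $X_i$ with the variables of the pairs $ij$, $j<i$. Resampling group $i$ changes only the feature of $i$ and edges at $i$. It therefore affects only roots within distance $T$ of $i$ in the old or the new graph.

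The size of such a ball is dominated by the total size, up to generation $T$, of a branching process with offspring law $\mathrm{Bin}(N,\rho)$. Its second moment is at most $Cd^{2T}$. By (E4),

$$
\operatorname{Var}\bar U\le CM^2d^{2T}/N\le CN^{-5/8}.
$$

Finally, $K(\log N)\le\max\{d,\log N\}$, so $N^{-1/16}\le CK(\log N)^{-s}$. ∎

### C.3 Proof of Theorem 3.3

All arguments of the message and update functions of a continuous network lie in a cube of radius $C$ and dimension at most $2h$. Suppose that two networks have equal dimensions and that their functions differ by at most $\eta$ on these cubes. By induction over the layers, their limit risks differ by at most $C\eta$.

Take $\eta=m^{-1/(8h)}$. By (E5), there is a set $\mathcal N\subset\mathcal M_s$ with $\log|\mathcal N|\le Cm^{1/4}$ that contains such a representative $\Theta'$ of every $\Theta\in\mathcal M_s$.

For each $\Theta'\in\mathcal N$ and each training graph, apply Proposition C.3 to the loss at that graph's label, with $k=\max\{1,\frac1{16}\log m\}$. Clip the result at $\pm m^{1/4}$ and average over the training set. Call this $\widehat R(\Theta')$, and set $\widehat R(\Theta)=\widehat R(\Theta')$.

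Clipping adds a bias of at most $Ce^{2k}m^{-1/4}\le Cm^{-1/8}$. By (E3),

$$
\mathbb E\max_{\Theta'\in\mathcal N}\big|\widehat R(\Theta')-\mathbb E\widehat R(\Theta')\big|\le Cm^{1/4}\sqrt{m^{1/4}/m}=Cm^{-1/8}.
$$

Adding the bias $C\varepsilon(\log m)$ and the net error $C\eta$ proves the uniform bound. Minimizers exist because $\widehat R$ takes finitely many values, and their excess risk is at most $2\sup|\widehat R-R_\infty|$. ∎

## D Lower Bounds

### D.1 Preparation

Let $q\ge3$ be an integer and $\Delta\in(0,1]$. Let $\pi_+$ and $\pi_-$ be the laws of $\Delta\cos(j\pi/q)$, where $j$ is uniform on the even and on the odd elements of $\{0,\dots,2q-1\}$, respectively.

Both grids integrate trigonometric polynomials of degree less than $q$ exactly. Hence $\pi_\pm$ have mean zero and equal moments of all orders below $q$.

**Lemma D.1.** *There are $\eta=c(\Delta/q)^s\le2/5$ and a function $g$ with $|g|\le\eta$ such that $z\mapsto g(2z)$ is $s$-regular with constants $1,1$, and*

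$$
\int g\,d\pi_+-\int g\,d\pi_-\ge2\eta/5.
$$

*Proof.* Let $0\le\psi\le1$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $[-\frac34,\frac34]$. Put

$$
g(\Delta u)=\eta\,\psi(u)\cos(q\arccos u),
$$

extended by zero. Then $\|g^{(j)}\|_\infty\le C_j\eta(q/\Delta)^j$. Interpolating between $j=r-1$ and $j=r$ gives the regularity when $c$ is small.

The difference of the integrals equals $\frac\eta q\sum_{j<2q}\psi(\cos(j\pi/q))$. This is at least $\frac{2\eta}q\lfloor q/3\rfloor\ge2\eta/5$. ∎

Put $k=\log(8mN)$ and choose

$$
(q,\Delta^2)=\begin{cases}\big(\lceil k\rceil,\ k/(e^3d)\big),&k\le d,\\ \big(\lceil4K(k)\rceil,\ e^{-3}\big),&k>d.\end{cases}
$$

In both cases $\eta\ge cK(\log(mN))^{-s}$.

**Lemma D.2.** *Let $P_\alpha$ be a product of at most $N$ laws $\mathrm{Ber}(\rho(p_i+\beta_i\alpha))$, with $p_i\in[\frac14,\frac34]$ and $|\beta_i|\le\frac14$. The mixtures $\int P_\alpha\,d\pi_\pm(\alpha)$ are within $1/(4mN)$ in total variation. They coincide if $q>N$.*

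*Proof.* We have $dP_\alpha/dP_0=\prod_i(1+\alpha\zeta_i)$. Under $P_0$ the $\zeta_i$ are independent and centered, with

$$
\mathbb E\zeta_i^2=\frac{\rho\beta_i^2}{p_i(1-\rho p_i)}\le\rho.
$$

The terms of degree less than $q$ in $\alpha$ cancel between the two mixtures. This settles the case $q>N$. Otherwise, by orthogonality, the squared $L^2(P_0)$ distance between their densities is at most

$$
4\sum_{j\ge q}\binom Nj(\rho\Delta^2)^j\le4\sum_{j\ge q}(ed\Delta^2/q)^j.
$$

If $k\le d$, the ratio of this series is at most $e^{-2}$, so the bound is at most $5e^{-2k}$.

If $k>d$ and $q\le N$, then $q\ge4k/\log(ek/d)$. This implies $q/d\ge\sqrt{ek/d}$, and hence $q\log(q/d)\ge2k$. The ratio is $e^{-2}d/q$, so the bound is again at most $5e^{-2k}$.

The total variation distance is thus at most $2e^{-k}=1/(4mN)$. ∎

### D.2 Proof of Theorem 3.4 and of the Lower Bounds in Theorems 3.1 and 3.2

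Let $\Theta$ have $\Phi^{(1)}(u,v)=v$ and $\Psi^{(1)}(u,z)=g(2z)$, and let all later layers keep the features unchanged. We construct two families of RGMs, indexed by $\pm$.

*Simple model.* Each family is a single RGM on $[-1,1]\times\{\pm1\}$, with $\mu=\pi_\pm\otimes\mathrm{Unif}$ and

$$
f(\alpha,z)=z,\qquad W\big((\alpha,z),(\alpha',z')\big)=\tfrac12+\tfrac14(\alpha z'+\alpha'z).
$$

Here $\mathrm d_W=1/2$, and the aggregated message at $(\alpha,z)$ is $\alpha/2$. So $\Theta^P_W(f)=\int g\,d\pi_\pm$.

Change the law of $\alpha_i$ from $\pi_+$ to $\pi_-$ one node at a time. Given all other latent variables, only the edges at $i$ depend on $\alpha_i$. Their law has the form in Lemma D.2, with $p_j=\frac12+\frac14\alpha_jz_i$ and $\beta_j=\frac14z_j$. The two graph laws are therefore within $1/(4m)$ in total variation.

*Weighted model.* Draw $\alpha\sim\pi_\pm$, and use the template with $\chi=\{\pm1\}$, $\mu(\{1\})=\frac12+\frac\alpha4$, $W\equiv1$ and $f(z)=z$. Its output is $g(\alpha)$. There are $q+1\le4N+1$ templates in total, and Lemma D.2 applies directly to the features.

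We use the following two-point bound. If nonnegative functions of the data satisfy $e_1+e_2\ge\gamma$, and two laws of the data are within $1/4$ in total variation, then

$$
\mathbb E_1e_1+\mathbb E_2e_2\ge3\gamma/4.\tag{10}
$$

*Theorem 3.1.* Take the two RGMs of the simple model with $\rho=1$, $q=4n$ and $\Delta=e^{-3/2}$. By the cancellation in Lemma D.2, their $n$-node samples have the same law. So all densities (2) with at most $n$ vertices agree, while the outputs differ by at least $cn^{-s}$.

*Theorem 3.2.* Take $m=1$ and apply (10) to the two estimation errors, with $\gamma=2\eta/5$.

*Theorem 3.4.* Let the label $y$ be uniform. Use family $y$ in the first data distribution and family $-y$ in the second. The laws of the training sets are within $1/4$. Denote the limit risks by $R_1,R_2$. For scalar $z$,

$$
\mathcal L(z,y)=\log2-\frac{yz}2+\log\cosh\frac z2,\qquad0\le\log\cosh\frac z2\le\frac{z^2}8.
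$$

Lemma D.1 gives $R_2(\Theta)-R_1(\Theta)\ge\eta/5$, and (10) proves the first claim.

Every network satisfies $R_1+R_2\ge2\log2$. On the other hand,

$$
R_1(\Theta)\le\log2-\frac\eta{10}+\frac{\eta^2}8\le\log2-\frac\eta{20},
$$

and replacing $g$ by $-g$ gives the same bound for $R_2$. The two excess risks of any network therefore sum to at least $\eta/10$. Now (10) proves the second claim. ∎

### D.3 Proof of Proposition 3.5

Let $M=10N$. A Hamming ball of radius $N$ in $\mathbb F_2^M$ has at most $2^{0.47M}$ points. By (E6), there is a linear code $\mathcal C$ of dimension at most $M/2$ whose dual has minimum distance greater than $N$. Thus any $N$ coordinates of a uniform element of any coset of $\mathcal C$ are uniformly distributed. The balls of radius $N$ around $\mathcal C$ do not cover $\mathbb F_2^M$, so some coset $\mathcal C'$ has distance greater than $N$ from $\mathcal C$.

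Choose points $p_{i,0},p_{i,1}\in[0,1]^D$, $i\le M$, at mutual distances at least $\delta=c_DN^{-1/D}$. For $\omega\in\mathbb F_2^M$, take the template with $W\equiv1$, $f(x)=x$, and the uniform measure on $S_\omega=\{p_{i,\omega_i}:i\le M\}$. An $N$-node sample reads at most $N$ coordinates of $\omega$. Its law is therefore the same for $\omega$ uniform in $\mathcal C$ as for $\omega$ uniform in $\mathcal C'$.

In the first layer use the 1-Lipschitz functions

$$
\Phi(u,v)=\big(\operatorname{dist}(v,S_\omega)\big)_{\omega\in\mathcal C},\qquad\Psi(u,z)=\min_{\omega\in\mathcal C}z_\omega,
$$

and let later layers keep the features unchanged. The output is zero on the templates in $\mathcal C$ and at least $\delta/10$ on those in $\mathcal C'$. The two ways of labelling these families give identically distributed training sets, and limit risks that differ by at least $\delta/20$. Apply (10). ∎

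## E Background

**(E1) Bernstein's derivative inequality** [Nik75]. If $u$ is bounded and its Fourier transform is supported in $[-\sigma,\sigma]^p$, then $\|\partial_iu\|_\infty\le\sigma\|u\|_\infty$.

**(E2) Bernstein's moment inequality** [BLM13]. If $Z_i$ are independent and centered, with $|Z_i|\le M$ and total variance $V$, then $\|\sum Z_i\|_{L^q}\le C(\sqrt{qV}+qM)$ for $q\ge1$.

**(E3) Maximal inequality** [BLM13]. Consider $n$ averages, each of $m$ independent variables in $[-M,M]$. Their expected largest absolute deviation from their means is at most $M\sqrt{2\log(2n)/m}$.

**(E4) Efron–Stein inequality** [BLM13]. If $Z$ is a square-integrable function of independent variables, and $Z_i'$ is obtained by resampling the $i$-th variable, then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z_i')^2$.

**(E5) Entropy of Lipschitz classes** [VW96, Theorem 2.7.1]. For $\eta\le1$, a uniformly bounded and uniformly Lipschitz class on a $p$-dimensional cube has an $\eta$-net in the supremum norm of cardinality at most $\exp(C\eta^{-p})$.

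**(E6) Gilbert–Varshamov bound.** If a Hamming ball of radius $N$ in $\mathbb F_2^M$ has $V$ points, then some linear code of dimension at least $M-\log_2V$ has minimum distance greater than $N$.
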